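# The Optimal Version Age of a Large Fully Connected Gossip Network with a Shared Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter samples a source and updates $n$ fully connected gossiping receivers, and each direct transmission suspends gossip for one slot. Hasan and Arafa posed the minimization of Version Age of Information (VAoI) plus sampling and transmission costs in this system as a Markov decision process. We solve it as $n\to\infty$, for symmetric links of fixed reliability, a fixed source rate, untruncated ages, sampling cost $O(n)$ and transmission cost $O(n\log n)$. The optimal cost per receiver, over all causal policies with full feedback, has an explicit expansion with terms of order $\log n$, $\sqrt{\log n}$, $1$ and $(\log n)^{-1/6}$. Every policy whose gap per receiver vanishes is *phase-locked*: most of its deliveries closely follow the moment at which an earlier packet sweeps the network. An explicit policy that uses no gossip feedback has a vanishing gap. The last term is the price of keeping the lock against a random source, and its exact coefficient comes from the entropy of non-intersecting Brownian paths.

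## I. Introduction

A monitoring network is useful only while its nodes hold recent information. Age of Information measures staleness in elapsed time [1]. Version Age of Information (VAoI) measures it by the number of source changes that a node has missed [2]. Gossip lets one transmitter keep many receivers fresh, because the receivers forward what they hear.

Hasan and Arafa [3] asked how the transmitter should be operated when sampling and transmission are costly and transmissions share the channel with gossip. They formulated a Markov decision process (MDP) for $n$ fully connected receivers. Its state space grows exponentially with $n$, and they leave large networks as an open direction.

Large networks behave differently from small ones. A packet needs $D\approx\log_{1+p_v}n$ gossip slots to reach a typical receiver, where $p_v$ is the gossip reliability. Many packets are therefore in flight at once, and each transmission delays all of them. This hidden price is lowest just after a packet has finished spreading, so the transmitter would like to follow a clock. It would also like every packet to carry the same number of new versions, which requires following the source. We resolve this conflict exactly in the large-network limit.

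### A. Related Works

The closest work is [3]. It proves that sampling has a threshold structure in the transmitter VAoI. Under symmetric links, it shows that a transmission should target an oldest receiver. When gossip is reliable enough, it also obtains a transmit-or-idle threshold on states in which $n-1$ receivers have the same VAoI. Its numerical results are for $n=2$, the case also studied in [4], [5]. Threshold policies for a ring with an energy harvesting sensor appear in [6]. We know of no earlier estimate of the optimal cost of the MDP of [3] for large $n$.

For uncontrolled Poisson updates, Yates [2] showed that VAoI is logarithmic on the complete graph. General graphs are treated in [7], and [8] is a survey. Static injection rates are optimized in [9]. In these models the source does not interrupt gossip. Making the gossip itself age-aware gives bounded VAoI [10], whereas here only the transmitter is controlled.

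Several of our tools come from elsewhere. The spreading time of one rumor is taken from Doerr and Kostrygin [11]. The martingale formula for the waiting cost of a batch, and the resulting advantage of counting over timing, are known for clearing systems [12]. The entropy $\pi^2/(6s^2)$ of non-intersecting paths at mean spacing $s$ is classical in statistical physics [13], [14], and rests on the Karlin–McGregor formula [15]. Our best policy uses the coordinate-by-coordinate coupling from Talagrand's proof of the Gaussian transportation inequality [16].

### B. Contributions

We address the following question.

> *What is the least achievable cost in a large network, and what must a transmitter do to achieve it?*

Let $\alpha$ be the probability of a source change and $p$ the direct-link reliability. All results assume fixed $\alpha,p,p_v$, symmetric links and untruncated ages.

- We determine the optimal cost $\rho^\star$. For fixed operation costs, with $D=\log_{1+p_v}n+O(1)$ the mean spreading time and $\tau=\sqrt{2D/p}$,
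$$
\frac{\rho^\star}{n}=\alpha D+\alpha\tau+\alpha-\frac12-\frac{\alpha}{2p}+\frac{3+o(1)}{2}\left(\frac{\pi^2\alpha(1-\alpha)^2}{3p^2\tau}\right)^{1/3}. \tag{1}
$$
Theorem 1 extends this to sampling cost $O(n)$ and transmission cost $O(n\log n)$.
- We give an explicit policy whose gap per receiver vanishes. It may always serve the same receiver and needs no gossip feedback.
- We prove that every policy with a vanishing gap delivers nearly equal batches, about once every $\tau$ slots, in phase with earlier packets (Theorem 2).
- We show that neither a clock alone nor a fixed batch threshold gives a vanishing gap (Corollary 1).

## II. System Model

We use the symmetric model of [3], without the age truncation introduced there for computation.

### A. State, Actions and Transitions

In slot $t=1,2,\ldots$ the source version increases by $\delta(t)$, where the $\delta(t)$ are independent Bernoulli$(\alpha)$ variables. Let $N(t)$ be the source version at the end of slot $t$. Initially every node holds version $N(0)=0$. The VAoI $v_i(t)$ of receiver $i$ is $N(t)$ minus the version it holds at the end of slot $t$.

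Before $\delta(t)$ is drawn, the transmitter chooses one of three actions.

- It *samples* at cost $C_s$, and obtains version $N(t)$.
- It *transmits* its stored version to a chosen receiver at cost $C_{\rm tx}$. The attempt succeeds with probability $p$.
- It *idles* at no cost.

Sampling and idle slots are *gossip slots*. In such a slot, each receiver pushes the version it held at the start of the slot to a uniformly chosen other receiver. The push succeeds with probability $p_v$, and receivers keep the freshest version. There is no gossip in a transmission slot. The source, the gossip targets and the link outcomes are independent.

### B. Problem Formulation

A policy may randomize and may use the whole history, including all VAoIs. With $C(t)$ the cost of the action in slot $t$, its average cost is
$$
\rho=\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{t=1}^H\Big(\sum_{i=1}^n v_i(t)+C(t)\Big). \tag{2}
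$$
Let $\rho^\star$ be the infimum over all policies.

**Standing assumptions.** The parameters $\alpha,p,p_v\in(0,1)$ are fixed, $C_s=O(n)$, $C_{\rm tx}=O(n\log n)$, and $n\to\infty$.

Give a packet to one receiver, and let $T$ be the number of gossip slots until it reaches an independent, uniformly chosen receiver. Put $D=\mathbb E T$ and
$$
\tau=\sqrt{\frac2p\Big(D+\frac{C_{\rm tx}}{\alpha n}\Big)},\qquad
\rho_0=\alpha\Big(D+\tau+1-\frac1p+\frac{D}{p^2\tau^2}\Big)-\frac12, \tag{3}
$$
$$
\sigma^2=\frac{(1-\alpha)\tau}{\alpha},\qquad
s^\star=\Big(\frac{\pi^2p\,\sigma^4}{3}\Big)^{1/3},\qquad
\gamma=\frac32\Big(\frac{\pi^2\alpha(1-\alpha)^2}{3p^2}\Big)^{1/3}. \tag{4}
$$
Thus $\gamma\tau^{2/3}=3\alpha s^\star/(2p)$. We also use
$$
K=\lfloor D/\tau\rfloor,\qquad w=\lceil\ln^2D\rceil,\qquad D_\pm=\lfloor D\rfloor\pm w,\qquad L=\lfloor 2D\rfloor .
$$
By Lemma 1 below, $\tau$, $K$ and $\sqrt D$ are all of order $\sqrt{\log n}$.

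### C. Batches and Phases

A *delivery* is a successful direct transmission. Let $t_j$ be the slot of the $j$th delivery, which carries *packet $j$*, and put $t_0=1$. The numbers $a_j$ of attempts needed for successive deliveries are independent geometric variables of mean $1/p$.

*Cycle $j$* consists of the slots $t_{j-1},\ldots,t_j-1$. Its length, its *batch* and its *batch error* are
$$
\ell_j=t_j-t_{j-1},\qquad B_j=N(t_j-1)-N(t_{j-1}-1),\qquad e_j=B_j-\alpha\tau .
$$

Let $x(t)$ be the number of gossip slots up to slot $t$. Put $x_0=0$, $x_j=x(t_j)$ and $g_j=x_j-x_{j-1}$. Then $g_j=\ell_j-a_j$ for $j\ge2$. Let $i(j)$ be the largest $i\ge1$ with $x_j-x_i>D_-$. The *phase* of delivery $j$ is
$$
\phi_j=\min\{\tau,\;x_j-x_{i(j)}-D_-\}. \tag{5}
$$
If there is no such $i$, put $i(j)=0$ and $\phi_j=\tau$. A packet sweeps the network between $D_-$ and $D_+$ gossip slots after its delivery. Hence $\phi_j$ is the time since the latest sweep began, capped at $\tau$.

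For a horizon $H$ containing $J$ deliveries, we write
$$
\langle f\rangle=\frac{\tau}{H}\,\mathbb E\sum_{j=1}^{J}f_j . \tag{6}
$$
In statements about these averages, $H$ is sufficiently large given $n$ and the policy. We omit terms that vanish as $H\to\infty$.

## III. Properties of the System

We first record three facts that hold under every policy.

**Lemma 1 (Spreading time).** *We have $D=\log_{1+p_v}n+O(1)$, and for large $n$,*
$$
\mathbb P(T\le D_-)+\mathbb E\big[T\,\mathbf 1\{T>D_+\}\big]\le D^{-10}. \tag{7}
$$

*Proof.* See Appendix A. ∎

Let $I_j(t)$ be the number of receivers reached by packet $j$ or a later packet by the end of slot $t$. Let $U(t)$ be the number of versions generated in the current cycle up to and including slot $t$.

**Lemma 2 (Cycle identities).** *Under every policy,*
$$
\frac1n\sum_i v_i(t)\ \ge\ U(t)+\sum_{j\ge1:\,t_j\le t}B_j\Big(1-\frac{I_j(t)}n\Big), \tag{8}
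$$
*with equality if every transmission immediately follows a sample. For a cycle that is cut at a fixed horizon or has square-integrable length,*
$$
\mathbb E\!\!\sum_{t\in\text{cycle }j}\!\!U(t)=\mathbb E\Big[\frac{B_j(B_j-1)}{2\alpha}+B_j\Big],\qquad
\mathbb E(B_j-\alpha\ell_j)^2=\alpha(1-\alpha)\,\mathbb E\ell_j . \tag{9}
$$
*If $\rho<\infty$, the unfinished cycle at the horizon has mean batch and mean length $O(\sqrt H)$ for fixed $n$. Moreover, $\langle B\rangle=\alpha\tau$, $\langle\ell\rangle=\tau$, and*
$$
\sqrt\tau\,\langle1\rangle+\langle|e|\rangle+\langle|\ell-\tau|\rangle+\langle|g-\tau|\rangle=O\big(\sqrt\tau+\langle e^2\rangle/\sqrt\tau\big). \tag{10}
$$

*Proof.* See Appendix B. ∎

The next lemma shows that each transmission made while a batch is in flight delays it by one slot. Later packets hardly help the batch unless they follow it immediately. Define
$$
\Gamma_j=\sum_{t=t_j}^{t_j+2L}\Big(1-\frac{I_j(t)}n\Big).
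$$
Let $Q_j$ be the number of transmission slots $t\in(t_j,t_j+L]$ with $x(t)-x_j\le D_-$. Let $\chi_j$ indicate that delivery $j+1$ occurs and $g_{j+1}<2w$.

**Lemma 3 (Delay of a batch).** *Given the history up to slot $t_j$,*
$$
\mathbb E\,\Gamma_j\ \ge\ D+\mathbb E\,[Q_j-2w\chi_j]-O(D^{-8}). \tag{11}
$$

*Proof.* See Appendix C. ∎

## IV. Batch and Phase Penalties

We now show that every policy pays $\rho_0$, a penalty for unequal batches, and a penalty for delivering out of phase.

**Proposition 1 (Penalty Decomposition).** *Every policy of finite cost satisfies*
$$
\tau\Big(\frac\rho n-\rho_0\Big)\ \ge\ (1-o(1))\frac{\langle e^2\rangle}{2\alpha}+\frac\alpha p\langle\phi\rangle-O(w\sqrt\tau), \tag{12}
$$
*where the error terms do not depend on the policy.*

*Proof.* Call a term *negligible* if it is $O(w\sqrt\tau+w\langle e^2\rangle/\sqrt\tau)$. Such terms are absorbed in (12).

*Step 1: The cost of blocking.* We count costs up to slot $H+2L$. The batch $B_j$ is known at slot $t_j$, and each attempt succeeds with probability $p$. Lemmas 2 and 3 therefore give
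$$
\frac{\tau\rho}{n}\ge\Big\langle\frac{B(B-1)}{2\alpha}+B+DB+BQ-2wB\chi+\frac{C_{\rm tx}}{pn}\Big\rangle-O(1). \tag{13}
$$
If $\chi_j=1$, then $\tau\le2|g_{j+1}-\tau|$. Hence $\langle B\chi\rangle\le\langle|e|\rangle+2\alpha\langle|g-\tau|\rangle$, and the term in $\chi$ is negligible by (10).

Let $F(t)$ be the sum of $B_i$ over the deliveries with $t-L\le t_i<t$ and $x(t-1)-x_i\le D_-$. Then $\sum_{j\le J}B_jQ_j$ is at least the sum of $F(t)$ over the transmission slots $t\le H$. Since $F(t)$ is known before the attempt in slot $t$,
$$
\langle BQ\rangle\ge\frac1p\langle M-B\rangle,\qquad\text{where } M_j=F(t_j)+B_j .
$$
The batches in $M_j$ are consecutive. They contain all versions generated in the $\min\{t_j-t_{i(j)},L\}$ slots before $t_j$.

*Step 2: The number of versions in flight.* Call a slot $t>3D$ *typical* if the following hold inside $[t-3D,t]$ for every $k$:

- any $k$ consecutive slots contain $\alpha k\pm w\sqrt k$ source changes;
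- any $k$ consecutive attempts contain at most $pk+w\sqrt k$ successes.

The outcomes of the attempts following a fixed slot are independent. By Hoeffding's inequality, a slot $t>3D$ is atypical with probability at most $D^{-10}$.

Put $\eta_j=w\sqrt\tau+\tau^{-1}\sum_{i=j-K+1}^{j}|e_i|$, with $e_i=0$ for $i\le0$. By (10), $\langle\eta\rangle$ is negligible. We claim that, for typical $t_j$,
$$
\min\{t_j-t_{i(j)},L\}\ \ge\ D_-+\phi_j+\big(K/p-O(\eta_j)\big)^+ .
$$
This is immediate if $t_j-t_{i(j)}>L$. Otherwise, let $(t_{i(j)},t_j]$ contain $A$ attempts and $k=j-i(j)$ deliveries. Then $t_j-t_{i(j)}\ge D_-+\phi_j+A$. The last $k$ batches contain at least $\alpha D_--w\sqrt D$ versions. So either $k\ge K$, or
$$
\alpha\tau k\ge\alpha D_--w\sqrt D-\sum_{i=j-K+1}^j|e_i| .
$$
In both cases $k\ge K-O(\eta_j)$. Also, either $A\ge K/p$ or $pA\ge k-w\sqrt{K/p}$. This proves the claim.

For $t>D$, let $\xi(t)$ be $N(t-1)-N(t-1-D_-)-\alpha D_-$, clipped to $[-w\sqrt D,w\sqrt D]$. Put $\xi(t)=0$ for $t\le D$. Count the versions in the last $D_-$ slots exactly, and use typicality for the preceding $O(\tau)$ slots. This gives
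$$
M_j\ \ge\ \alpha\Big(D+\frac Kp+\phi_j\Big)+\xi(t_j)-O(\eta_j). \tag{14}
$$
For atypical $t_j$, (14) holds with a further error $O(D)$. A slot contains at most one delivery, so the average of this error is negligible.

*Step 3: Source fluctuations cannot be exploited.* If $t_j$ is typical, then $|\xi(t)-\xi(t_j)|\le2w\sqrt\tau$ for $t_j-\tau\le t\le t_j$. Therefore
$$
\Big|\sum_{t_{j-1}<t\le t_j}\xi(t)-\tau\,\xi(t_j)\Big|\le 2w\tau^{3/2}+(|\ell_j-\tau|+2)\,w\sqrt D .
$$
An atypical $t_j$ adds at most $2\tau w\sqrt D$ to the right side. Summed over $j\le J$, the sums on the left cover the horizon except for its unfinished cycle. Moreover $|\mathbb E\xi(t)|=O(D^{-9})$ for each fixed $t$, whatever the policy. Dividing by $\tau$ and using (10), we find that the average of $\xi(t_j)$ is negligible.

*Step 4: Completing the square.* By (3), $(\alpha D+C_{\rm tx}/n)/p=\alpha\tau^2/2$. Also,
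$$
\frac{B^2}{2\alpha}+\frac{\alpha\tau^2}{2}=\tau B+\frac{e^2}{2\alpha},\qquad
\frac{\alpha K}{p^2}=\frac{D}{p^2\tau^2}(B-e)-O(1).
$$
Substituting into (13) and (14) gives, up to negligible terms,
$$
\frac{\tau\rho}n\ge\langle B\rangle\Big(D+\tau+1-\frac1{2\alpha}-\frac1p+\frac D{p^2\tau^2}\Big)+\frac{\langle e^2\rangle}{2\alpha}+\frac\alpha p\langle\phi\rangle .
$$
Since $\langle B\rangle=\alpha\tau$, the first term equals $\tau\rho_0$. ∎

**Remark 1.** By (3), blocking raises the effective price of an attempt from $C_{\rm tx}$ to $C_{\rm tx}+\alpha nD$. The activation level of about $C_{\rm tx}/p$ in [3, Corollary 1] has no such term. It concerns states in which all receivers agree, so that no packet is in flight.

## V. Tradeoff Between the Two Penalties

The two penalties cannot both vanish. With equal batches, the delivery times perform a random walk. Cut this walk into *laps* of $D_-$ gossip slots. Small phases require each lap to stay just behind the previous one without crossing it. We use two lemmas to price this constraint.

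**Lemma 4 (Gaussian coupling).** *If $Y$ is binomial$(k,\alpha)$ with $k\le\tau$, it can be coupled with $Z\sim\mathcal N(0,\sigma^2)$ so that*
$$
\mathbb E\big(Z-(k-Y/\alpha)\big)^2=O(\sqrt\tau+\tau-k).
$$

*Proof.* By Skorokhod embedding, $k-Y/\alpha$ is a Brownian motion stopped at a time $S$. Here $S$ is a sum of $k$ i.i.d. times of mean $(1-\alpha)/\alpha$ and finite variance. Let $Z$ be the value of the motion at time $\sigma^2$. The mean square difference is $\mathbb E|S-\sigma^2|$. ∎

Define
$$
\mu_m(b)=\frac{\pi^2}{2b^2}\sum_{i=1}^m i^2 .
$$

**Lemma 5 (Ordered Brownian paths).**

*(a) Kill $m$ independent standard Brownian motions on leaving $\{0<z_1<\cdots<z_m<b\}$. Between points of a fixed compact subset, the transition density at times $t\ge1$ is at least $c\,e^{-\mu_m(b)t}$, with $c>0$.*

*(b) Let $W_0,\ldots,W_m$ be independent standard Brownian motions, with $m\ge2$. Put $\Delta_a=W_a-W_{a-1}$ and*
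$$
\Psi=\sum_{a=1}^m\int_0^R\big(\Delta_a(t)-\min_{[0,R]}\Delta_a\big)\,dt .
$$
*Then $\liminf_{R\to\infty}-R^{-1}\ln\mathbb E e^{-\Psi}\ge\min_{b>0}\{\mu_{m-1}(b)+b\}$.*

*Proof.* See Appendix D. ∎

**Proposition 2 (Batch–Phase Tradeoff).** *Consider policies of finite cost with $\langle e^2\rangle=O(\tau^{2/3})$. For every fixed $\kappa>0$,*
$$
\frac{\langle e^2\rangle}{2\alpha}+\kappa\,\frac\alpha p\langle\phi\rangle\ \ge\ \big(\kappa^{2/3}-o(1)\big)\gamma\,\tau^{2/3}. \tag{15}
$$

*Proof.* *Step 1: Noise and control.* Let $Y_j$ count the source changes in the first $\lfloor\tau\rfloor$ slots of cycle $j$. If the cycle is shorter, or is cut by the horizon, complete the count with auxiliary independent Bernoulli$(\alpha)$ variables. Then $Y_j$ is binomial given the past. Draw $Z_j$ from $Y_j$ by Lemma 4, and for $j\le J$ put
$$
u_j=g_j-\tau-Z_j .
$$
Let $\mathcal G_j$ consist of the history through delivery $j$ except $\delta(t_j)$, stopped at the horizon, and the auxiliary variables of the first $j$ cycles. It determines whether $j\le J$ and, if so, $x_j$ and $u_j$. The variable $Z_{j+1}$ is independent of $\mathcal G_j$.

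For $j\ge2$ we have $\alpha u_j-e_j=-(B_j-\alpha\ell_j)-\alpha Z_j-\alpha a_j$. The difference between $B_j-\alpha\ell_j$ and $Y_j-\alpha\lfloor\tau\rfloor$ is a stopped sum of $|\ell_j-\lfloor\tau\rfloor|$ centered Bernoulli variables. Optional stopping, Lemma 4 and (10) give $\langle(\alpha u-e)^2\rangle=O(\sqrt\tau)$. Hence
$$
\alpha^2\langle u^2\rangle=\langle e^2\rangle+o(\tau^{2/3}).
$$

Put $\lambda=(p\sigma^4/\kappa)^{1/3}$ and $r_0=\lambda^2/\sigma^2$. These are of order $\tau^{2/3}$ and $\tau^{1/3}$. After division by $\kappa\alpha\lambda/p$, (15) becomes
$$
\frac{r_0\langle u^2\rangle}{2\sigma^2}+\frac{\langle\phi\rangle}{\lambda}\ \ge\ \min_{s>0}\Big\{\frac{\pi^2}{6s^2}+s\Big\}-o(1). \tag{16}
$$

*Step 2: Blocks.* Fix $m\ge2$ and $R,\Lambda\ge1$, and let $r=\lfloor Rr_0\rfloor$. Divide the gossip-time interval $[0,H]$ into laps of length $D_-$. Divide every lap in the same way into half-open *segments* of length $(r+1)\tau$. Group the laps in runs of $m+1$. A *block* consists of the segments at one position in the laps of one group, numbered $a=0,\ldots,m$. Discarding remainders leaves
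$$
(1-o(1))\frac{H}{(m+1)r\tau}
$$
disjoint blocks.

In each segment, keep the first $r$ indices $1\le j\le J$ with $x_j$ in the segment, and record $Z_{j+1}+u_j$ for each. If there are fewer than $r$, pad the record with independent $\mathcal N(0,\sigma^2)$ variables. Let $P_a(k)$ be the sum of the first $k$ entries for segment $a$ of a block. Define
$$
f(z)=\min\{\Lambda,\max\{z,-\Lambda z\}\},\qquad
\widehat\Psi=\sum_{a=1}^m\inf_{y\in\mathbb R}\frac1{r_0}\sum_{k=0}^{r-1}f\Big(y+\frac{P_a(k)-P_{a-1}(k)}\lambda\Big).
$$
The function $f$ is $\Lambda$-Lipschitz, $f(z)\le z$ for $z\ge0$, and $0\le\widehat\Psi\le mR\Lambda$.

*Step 3: Change of measure.* For one block, let
$$
\mathcal L=\prod_{j\text{ kept}}\exp\Big(-\frac{u_jZ_{j+1}}{\sigma^2}-\frac{u_j^2}{2\sigma^2}\Big).
$$
Whether $j$ is kept, and its place in the record, are determined by $\mathcal G_j$. There are at most $H$ indices, so $\mathbb E\mathcal L=1$. Under the measure with density $\mathcal L$, the recorded entries are independent $\mathcal N(0,\sigma^2)$ variables.

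Under that measure we may realize $P_a(k)/\lambda$ as $W_a(k/r_0)$. By uniform continuity of the paths, $\widehat\Psi$ then converges to
$$
\Psi_\Lambda=\sum_{a=1}^m\inf_y\int_0^Rf(y+\Delta_a(t))\,dt .
$$
Jensen's inequality, applied to $\mathbb E[\mathcal Le^{-\widehat\Psi}]$, gives
$$
\mathbb E\sum_{j\text{ kept}}\frac{u_j^2}{2\sigma^2}+\mathbb E\widehat\Psi\ \ge\ -\ln\mathbb Ee^{-\Psi_\Lambda}-o(1). \tag{17}
$$

*Step 4: Comparison with the phases.* Call a gap $[x_{j-1},x_j]$ *bad* if $\max\{|Z_j|,|u_j|\}>\tau^{3/5}$. Call a segment *regular* if its $3\tau$-neighborhood lies in $[0,x_J]$ and meets no bad gap. The number of segments spoiled by a bad gap is
$$
O(1+g_j/\tau)=O(\tau^{-6/5})\big(u_j^2+Z_j^2\,\mathbf 1\{|Z_j|>\tau^{3/5}\}\big).
$$
Also $\mathbb E(H-x_J)=O(H/\tau)$, by Lemma 2. The expected fraction of irregular segments is therefore $O(r\tau^{2/3-6/5})=O(\tau^{-1/5})$.

Suppose that segments $a$ and $a-1$ are regular, with first points $x_j$ and $x_i$. The gaps near them are $\tau+O(\tau^{3/5})$, and $r\tau^{3/5}=o(\tau)$. So neither record is padded. For $0\le k<r$,
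$$
x_{j+k}=x_j+k\tau+P_a(k)+u_{j+k}-u_j,\qquad P_a(k)=o(\tau),
$$
and likewise for $x_{i+k}$. The number $y_0=x_j-x_i-D_-$ satisfies $|y_0|\le(1+o(1))\tau$. Thus $i(j+k)$ differs from $i+k$ by at most two, and
$$
\phi_{j+k}=y_0+d_k\tau+P_a(k)-P_{a-1}(k)+O(\tau^{3/5})
$$
for an integer $d_k$.

Since $\Lambda\lambda=o(\tau)$, all $k$ with $\phi_{j+k}\le\Lambda\lambda$ share one value $d$ of $d_k$. Choose $y=(y_0+d\tau)/\lambda$ in $\widehat\Psi$, and use $f\le\Lambda$ for the other $k$. If there is no such $k$, any $y$ will do. Because $\tau^{3/5}=o(\lambda)$, a block of regular segments satisfies
$$
\widehat\Psi\le\sum_{j\text{ kept}}\frac{\phi_j}{\lambda r_0}+o(1). \tag{18}
$$

*Step 5: Limits.* Sum (17) over the blocks. Use (18) for blocks of regular segments, and $\widehat\Psi\le mR\Lambda$ for the others. The left side of (16) is then at least
$$
-\frac{\ln\mathbb Ee^{-\Psi_\Lambda}}{(m+1)R}-o(1).
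$$
Let $\Lambda\to\infty$ and fix $\varepsilon>0$. Uniformly over $y<-\min\Delta_a-\varepsilon$, the integral of $f(y+\Delta_a)$ tends to infinity, by continuity of $\Delta_a$. For the other $y$, we have $f(y+\Delta_a)\ge\min\{\Lambda,\Delta_a-\min\Delta_a-\varepsilon\}$. Hence $\liminf\Psi_\Lambda\ge\Psi$, and Fatou's lemma lets us replace $\Psi_\Lambda$ by $\Psi$.

Next let $R\to\infty$ and apply Lemma 5(b). Finally, put $b=ms$ and let $m\to\infty$. Since $\mu_{m-1}(ms)/m=(1+O(1/m))\,\pi^2/(6s^2)$, we obtain (16). ∎

## VI. Pipelined Policies

We now construct policies that meet these bounds. They keep $K$ packets in flight and start transmitting packet $j+K$ shortly after packet $j$ has swept the network.

Choose a *margin* $s\in[0,\tau]$, and put
$$
\tau_0=\lfloor\tau-2\tau^{3/5}\rfloor,\qquad \bar g=\frac{D-K/p+2w\sqrt\tau+s}{K}=\tau+O(1).
$$
In cycle $j$, a *pipelined policy* does the following.

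1. It counts the source changes $Y_j$ in the first $\tau_0$ slots of the cycle, and puts $\zeta_j=\tau_0-Y_j/\alpha$.
2. It chooses an *offset* $\theta_j$ from $\zeta_1,\ldots,\zeta_j$ and private randomness.
3. It idles until the cycle contains $\lfloor j\bar g+\theta_j\rfloor-\lfloor(j-1)\bar g+\theta_{j-1}\rfloor$ idle slots, including those spent counting.
4. It alternates between sampling and transmitting to receiver 1 until a transmission succeeds.

The offsets must satisfy
$$
\theta_0=0,\qquad|\theta_j|\le\tau,\qquad|\theta_j-\theta_{j-1}|\le\tfrac32\tau^{3/5},\qquad\theta_{j+K}-\theta_j\ge-s. \tag{19}
$$
The third condition gives at least $\tau_0$ idle slots in each cycle, so the policy is causal. The fourth maintains the phase lock. The *tracking error* is
$$
\mathcal E=\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E(\theta_j-\theta_{j-1}-\zeta_j)^2 .
$$

**Proposition 3 (Cost of a Pipeline).** *Every pipelined policy satisfies*
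$$
\tau\Big(\frac\rho n-\rho_0\Big)\le(1+o(1))\Big(\frac{\alpha\mathcal E}2+\frac{\alpha s}p\Big)+o(\tau^{2/3}). \tag{20}
$$

*Proof.* Condition on the history up to slot $t_j$. By Hoeffding's inequality, $a_{j+1}+\cdots+a_{j+K-1}\ge K/p-w\sqrt\tau$, except with probability at most $D^{-10}$. Each attempt follows its own sampling slot. On this event, (19) shows that at least
$$
K\bar g-s-1+K/p-w\sqrt\tau\ge D_+
$$
gossip slots separate $t_j$ from the first attempt for packet $j+K$.

Suppose that packet $j$ needs $T$ gossip slots to reach a random receiver. On the above event, if $T\le D_+$, it is blocked in at most $a_{j+1}+\cdots+a_{j+K-1}$ slots. It is never blocked in more than $T$ slots. By (7),
$$
\mathbb E\sum_{t\ge t_j}\Big(1-\frac{I_j(t)}n\Big)\le D+\frac{K-1}p+O(D^{-8}).
$$

The cycle lengths have long-run mean $\bar\ell=\bar g+2/p=\tau+O(1)$. The offsets are bounded, so the first $(1+\varepsilon)H/\bar\ell$ cycles cover the horizon except with probability exponentially small in $H$. The total cost is always $O(H^2)$ for fixed $n$. We may therefore average the cost over cycles and divide by $\bar\ell$.

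Write $\overline{e^2}$ for the upper long-run mean of $\mathbb Ee_j^2$. By Wald's identity, the batches have long-run mean $\alpha\bar\ell$. Their mean square is thus at most $\alpha^2\bar\ell^2+\overline{e^2}$. By (8), (9) and $C_s=O(n)$,
$$
\frac\rho n\le\alpha\Big(D+1-\frac1p\Big)-\frac12+\frac{\alpha\bar\ell}2+\frac{\alpha K}p+\frac{C_{\rm tx}}{pn\bar\ell}+\frac{\overline{e^2}}{2\alpha\bar\ell}+O(1/\tau).
$$
Since $K\bar\ell=D+K/p+2w\sqrt\tau+s$,
$$
\frac{\alpha K}p+\frac{C_{\rm tx}}{pn\bar\ell}=\frac1{\bar\ell}\Big(\frac{\alpha\tau^2}2+\frac{\alpha K}{p^2}+\frac{\alpha s}p+O(w\sqrt\tau)\Big).
$$
We also have $\bar\ell/2+\tau^2/(2\bar\ell)=\tau+O(1/\tau)$ and $K/\bar\ell=D/\tau^2+O(1/\tau)$. Therefore
$$
\tau\Big(\frac\rho n-\rho_0\Big)\le(1+o(1))\Big(\frac{\overline{e^2}}{2\alpha}+\frac{\alpha s}p\Big)+O(w\sqrt\tau).
$$

After its first $\tau_0$ slots, a cycle lasts $O(\tau^{3/5})$ further slots in expectation. Hence $e_j-\alpha(\theta_j-\theta_{j-1}-\zeta_j)$ has mean square $O(\tau^{3/5})$. It follows that
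$$
\overline{e^2}\le(1+\tau^{-1/30})\,\alpha^2\mathcal E+O(\tau^{19/30}),
$$
which proves (20). ∎

A simple rule is to follow the source for as long as the margin allows. Let $[z]_c$ denote $z$ clipped to $[-c,c]$.

> **Algorithm 1 (Clipped Pipeline).** Run the pipelined policy with $s=\tau^{4/5}$ and
> $$\theta_j=\big[\theta_{j-1}+[\zeta_j]_{\tau^{3/5}}\big]_{s/2}.$$

**Proposition 4 (Achievability).**

*(a) Algorithm 1 has $\rho/n\le\rho_0+O(\tau^{-1/5})$.*

*(b) There are pipelined policies with $\rho/n\le\rho_0+(\gamma+o(1))\tau^{-1/3}$.*

*Proof.* (a) Conditions (19) hold. The inner clipping acts with probability smaller than any power of $1/\tau$. Let $d_j\in[0,\tau^{3/5}]$ be the amount removed by the outer clipping. Then
$$
\big(\theta_{j-1}+[\zeta_j]_{\tau^{3/5}}\big)^2\ge\theta_j^2+sd_j .
$$
The variable $\zeta_j$ is centered, is independent of $\theta_{j-1}$, and has variance at most $\sigma^2$. Taking expectations and telescoping shows that $d_j$ has long-run mean at most $(\sigma^2+o(1))/s$. Hence $\mathcal E=O(\tau^{3/5}\sigma^2/s)=O(\tau^{4/5})$, and (20) applies.

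(b) Take $s=s^\star$ and $r_0=s^2/\sigma^2$, and fix $m$. Consider independent $\mathcal N(0,\sigma^2)$ variables $Z_{a,k}$, for $1\le a\le m$ and $1\le k\le K$. Define the paths
$$
z_a(k)=(a-\tfrac12)s+\sum_{i\le k}Z_{a,i}.
$$
Let $\mathcal A$ be the event that

1. $0<z_1(k)<\cdots<z_m(k)<ms$ for all $k$;
2. $|Z_{a,k}|\le\tau^{3/5}$ for all $a,k$;
3. $|z_a(K)-z_a(0)|\le\sqrt\tau$ for all $a$.

To bound $\mathbb P(\mathcal A)$, fix $R\ge1$ and split the $K$ steps into stretches of between $Rr_0$ and $2Rr_0$ steps. In each stretch, require conditions 1 and 2, and require every $z_a$ to end within $s/4$ of $z_a(0)$. In the last stretch, replace $s/4$ by $\sqrt\tau$.

The paths $z_a/s$ are Brownian motions observed at the times $k/r_0$. Condition 2 fails with probability smaller than any power of $1/\tau$. By Lemma 5(a), a stretch of Brownian duration $t$ therefore has conditional probability at least $c_me^{-\mu_m(m)t}$ for large $n$. The last stretch has the extra factor $(\sqrt\tau/s)^m$. The constant $c_m>0$ does not depend on $R$, and $K/r_0$ is of order $\tau^{2/3}$. Since $R$ is arbitrary,
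$$
-\ln\mathbb P(\mathcal A)\le(\mu_m(m)+o(1))K/r_0 .
$$

Talagrand's inequality [16] states that the monotone map from $\mathcal N(0,\sigma^2)$ to a law $\nu$ on $\mathbb R$ has mean square displacement at most $2\sigma^2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,\sigma^2))$. Apply this map in the lexicographic order of $(a,k)$, taking for $\nu$ the successive conditional laws under $\mathbb P(\cdot\mid\mathcal A)$. This transforms $Z$ causally into an array $\widehat Z$ with law $\mathbb P(\cdot\mid\mathcal A)$. By the chain rule for relative entropy,
$$
\mathbb E\sum_{a,k}(\widehat Z_{a,k}-Z_{a,k})^2\le-2\sigma^2\ln\mathbb P(\mathcal A).
$$

The policy restarts every $mK$ cycles. In cycle $j=(a-1)K+k$ of a group, it draws $Z_{a,k}$ from $\zeta_j$ by Lemma 4 and computes $\widehat Z_{a,k}$. It sets $\theta_j=\sum_{i\le k}\widehat Z_{a,i}$ for $k<K$, and $\theta_j=0$ for $k=K$. By condition 3, this reset changes one increment in every $K$ by at most $\sqrt\tau$.

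The ordering in condition 1 gives $\theta_{j+K}-\theta_j\ge-s$ within a group. Between groups, the two walls give $\theta_j<s/2$ and $\theta_{j+K}>-s/2$. The rest of (19) follows from conditions 1–3. By the triangle inequality in $L^2$,
$$
\sqrt{\mathcal E}\le\Big(\frac{2\sigma^2(\mu_m(m)+o(1))}{mr_0}\Big)^{1/2}+O(\tau^{3/10}).
$$
Let $m\to\infty$ slowly with $n$. Since $\mu_m(m)/m\to\pi^2/6$,
$$
\mathcal E\le(1+o(1))\frac{\pi^2\sigma^4}{3s^2}=(1+o(1))\frac{s^\star}{p}.
$$
The right side of (20) is then at most $(1+o(1))\,3\alpha s^\star/(2p)=(\gamma+o(1))\tau^{2/3}$. ∎

## VII. Optimal Cost and Structure of Optimal Policies

We can now combine the lower and upper bounds.

**Theorem 1 (Optimal Cost).** *Under the standing assumptions, with $\rho_0$, $\tau$ and $\gamma$ as in (3) and (4),*
$$
\frac{\rho^\star}n=\rho_0+(\gamma+o(1))\,\tau^{-1/3}. \tag{21}
$$
*The cost per receiver of Algorithm 1 exceeds the optimum by $O((\log n)^{-1/10})$.*

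*Proof.* The upper bound is Proposition 4(b). For the lower bound, it suffices to consider policies with $\rho/n\le\rho_0+2\gamma\tau^{-1/3}$. Since $w\sqrt\tau=o(\tau^{2/3})$, Proposition 1 gives $\langle e^2\rangle=O(\tau^{2/3})$ for them. Proposition 2 with $\kappa=1$, substituted into (12), proves (21). The last claim follows from Proposition 4(a). ∎

**Remark 2.** For fixed operation costs, (21) reduces to (1). If transmissions did not suspend gossip, alternating sampling and transmission would then cost at most $\alpha D+O(1)$ per receiver. The term of order $\sqrt{\log n}$ is therefore caused by the shared channel.

**Theorem 2 (Phase-Locked Structure).** *Under the standing assumptions, consider any sequence of policies, one for each $n$.*

*(a) If $\rho-\rho^\star=o(n)$, then*
$$
\langle1\rangle\to1,\qquad\langle e^2\rangle=o(\tau),\qquad\langle\phi\rangle=o(\tau).
$$
*In particular, the policy transmits in a fraction $(1+o(1))/(p\tau)$ of the slots.*

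*(b) If $\rho-\rho^\star=o(n\tau^{-1/3})$, then*
$$
\langle\phi\rangle=(1+o(1))\,s^\star,\qquad\langle e^2\rangle=(1+o(1))\,\frac{\alpha^2s^\star}p .
$$

*Proof.* (a) The left side of (12) is $o(\tau)$, so both penalties are $o(\tau)$. The identity $\alpha\tau\langle1\rangle+\langle e\rangle=\alpha\tau$ and (10) give $\langle1\rangle\to1$.

(b) Let $(X,Y)$ be a limit point of the pair $\big(\langle e^2\rangle/(2\alpha),\,\alpha\langle\phi\rangle/p\big)$ divided by $\gamma\tau^{2/3}$. By (12) and (21), $X+Y\le1$. By (15), $X+\kappa Y\ge\kappa^{2/3}$ for all $\kappa>0$. The line $X+\kappa Y$ is therefore tangent to $\kappa^{2/3}$ at $\kappa=1$. Hence $Y=2/3$ and $X=1/3$, which is the claim. ∎

Two natural policy classes each fail one of these conditions. A policy is *version-blind* if it observes link outcomes but nothing that depends on the source. A *fixed-threshold* policy idles until the current cycle contains $h$ versions, and then alternates sampling and transmission until a delivery.

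**Corollary 1 (Clocks and Thresholds).** *Under the standing assumptions, the following hold.*

*(a) The least cost per receiver of a version-blind policy is $\rho^\star/n+(1-\alpha)/2+o(1)$.*

*(b) There is $c>0$ such that, for large $n$, every fixed-threshold policy has $\rho/n\ge\rho^\star/n+c$.*

*Proof.* (a) The delivery times of a version-blind policy are independent of the source. Conditioning on them gives $\langle e^2\rangle\ge\alpha(1-\alpha)\langle\ell\rangle=\alpha(1-\alpha)\tau$, and (12) gives the lower bound. The pipelined policy with $s=0$ and $\theta_j\equiv0$ is version-blind and has $\mathcal E\le\sigma^2$. So (20) gives the upper bound.

(b) Suppose that the gap tends to zero along a subsequence. The gaps $g_j$, $j\ge2$, are i.i.d. Up to a constant, each is a negative binomial variable plus an independent geometric variable. By Theorem 2(a), their mean $\tau'$ is $(1+o(1))\tau$, so their variance is of order $\tau$.

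The event $\phi_j\le\varepsilon\tau$ requires that, for some $k$, the sum of the last $k$ gaps lies in $(D_-,D_-+\varepsilon\tau]$. Fix a large $A$. For $|k-D/\tau'|\le A$, this sum is asymptotically normal with standard deviation of order $\tau$. Each such $k$ thus has probability $O(\varepsilon)+o(1)$. The sums increase with $k$, so by Chebyshev's inequality all other $k$ together have probability $O(A^{-2})$. Taking $A=\varepsilon^{-1/3}$ and $\varepsilon$ small gives $\mathbb P(\phi_j>\varepsilon\tau)\ge1/2$ for large $j$. By the ergodic theorem, this contradicts $\langle\phi\rangle=o(\tau)$. ∎

## VIII. Conclusion

We solved the sampling and transmission problem of [3] asymptotically for large fully connected networks with symmetric links and untruncated ages, under the stated bounds on the operation costs. A pipeline of about $D/\tau$ packets is asymptotically optimal. Each packet is sampled just before it is sent, goes to a single receiver, and is released shortly after an earlier packet has swept the network. Observing source changes is worth $(1-\alpha)/2$ per receiver in the limit. Gossip feedback and the choice of receiver affect none of the four terms of the optimal cost.

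The expansion parameter $\tau$ grows only as $\sqrt{\log n}$, and we make no claim about numerical accuracy at moderate $n$. Heterogeneous links, larger sampling costs, and networks such as rings, where the spreading time is not concentrated, are outside our results.

## Appendix A: Proof of Lemma 1

A gossip slot multiplies the expected number of holders by at most $1+p_v$. Hence $\mathbb P(T\le k)\le(1+p_v)^k/n$.

For the upper tail we use the following case of [11, Theorem 1]. Consider a symmetric, memoryless rumor process. Suppose that, with $k<n/2$ holders, each other node is informed in the next round with probability at least $p_v\frac kn(1-\frac kn)$, and that these events have nonpositive covariances. Then the time to reach $n/2$ holders exceeds $\log_{1+p_v}n+y$ with probability at most $Ce^{-cy}$, for constants $C,c>0$.

Here the probability of being informed is $1-(1-\frac{p_v}{n-1})^k\ge1-e^{-p_vk/n}$, which meets the first condition. The second holds because $(1-\frac{2p_v}{n-1})^k\le(1-\frac{p_v}{n-1})^{2k}$. Once there are $n/2$ holders, a given receiver is informed in each slot with probability at least $1-e^{-p_v/2}$.

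Thus $|T-\log_{1+p_v}n|$ has an exponential tail, uniformly in $n$. Both claims follow, since $w\ge\ln^2D$. ∎

## Appendix B: Proof of Lemma 2

Packet $k$ carries a version no later than $N(t_k-1)=\sum_{j\le k}B_j$, with equality if it was sampled in slot $t_k-1$. Applying this to the latest packet that has reached each receiver gives (8).

Within a cycle, $\sum_t\delta(t)(U(t)-\delta(t))=B_j(B_j-1)/2$. The variable $\delta(t)$ is independent of the pair formed by $U(t)-\delta(t)$ and the index of the cycle containing $t$. This gives the first identity in (9). The second follows from orthogonality of martingale increments.

If $\rho<\infty$, then (8) and (9) show that the batch of the unfinished cycle has second moment $O(H)$. By the second identity, so does its length. Hence $\langle B\rangle=\alpha\tau$ and $\langle\ell\rangle=\tau$. We also have $\langle(B-\alpha\ell)^2\rangle\le\tau$.

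Now use $|y|\le\sqrt\tau+y^2/\sqrt\tau$. From $\alpha\tau\langle1\rangle\le\langle B\rangle+\langle|e|\rangle$ we obtain $\langle1\rangle\le2+O(\langle e^2\rangle\tau^{-3/2})$. The same inequality then bounds $\langle|e|\rangle$ and $\langle|B-\alpha\ell|\rangle$ by the right side of (10). Finally, $\alpha|\ell-\tau|\le|e|+|B-\alpha\ell|$, and $\langle|g-\ell|\rangle\le\langle1\rangle/p$. ∎

## Appendix C: Proof of Lemma 3

Index the patterns of successful pushes by gossip time, so that they form an i.i.d. sequence. Let $S_i(k)$ be the set reached from the target of delivery $i$ through the next $k$ patterns. Given the history up to $t_i$, we have $\mathbb E|S_i(k)|/n=\mathbb P(T\le k)$. Put $q(k)=1-|S_j(k)|/n$ and
$$
\varepsilon=q(D_+)+\frac1n\sum_{i=j}^{j+2L}|S_i(D_-)|,
$$
omitting deliveries that never occur. By (7), $\varepsilon$ has conditional mean $O(D^{-9})$.

Let $\tilde q(k)=0$ if $\chi_j=1$ and $k>D_-$, and let $\tilde q(k)=q(k)$ otherwise. This function is nonincreasing. For $0\le k\le2L$, put $c(k)=x(t_j+k)-x_j$. Then
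$$
1-\frac{I_j(t_j+k)}n\ge\tilde q(c(k))-\varepsilon .
$$
Indeed, the right side is nonpositive if $c(k)>D_+$, or if $\chi_j=1$ and $c(k)>D_-$. In the remaining cases, each of the at most $2L$ later packets has spread for at most $D_-$ gossip slots.

Let $c'(k)$ be $k$ minus the number of slots up to $t_j+k$ that are counted in $Q_j$. Then $c'(k)\ge c(k)$. The counted slots are the first $Q_j$ transmission slots after $t_j$, so $c'=c\le D_-$ at each of them. Thus $c'$ runs through $0,1,\ldots,2L-Q_j$, with $Q_j$ repetitions of values at most $D_-$. Since $2L-Q_j\ge L\ge D_+$,
$$
\sum_{k=0}^{2L}\tilde q(c(k))\ \ge\ \sum_{k=0}^{D_+}q(k)-2w\chi_j+Q_j(1-\varepsilon).
$$
The sum on the right has conditional mean $\mathbb E\min\{T,D_++1\}\ge D-D^{-10}$. Since $Q_j\le L$, the terms in $\varepsilon$ contribute $O(D^{-8})$ in total. This proves (11). ∎

## Appendix D: Proof of Lemma 5

(a) By the Karlin–McGregor formula [15], the transition density is the determinant of the one-dimensional densities killed at $0$ and $b$. Expand these in sines and apply the Cauchy–Binet formula. The Dirichlet eigenvalues of $-\frac12\nabla^2$ on the ordered region are then $\frac{\pi^2}{2b^2}\sum_a k_a^2$, over distinct positive integers $k_1<\cdots<k_m$.

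The least eigenvalue is $\mu_m(b)$, and it is simple. Its eigenfunction is proportional to
$$
\prod_a\sin\frac{\pi z_a}b\ \prod_{a<a'}\Big(\cos\frac{\pi z_a}b-\cos\frac{\pi z_{a'}}b\Big),
$$
which is positive in the region. This proves the bound for large $t$. For $t$ in a bounded subinterval of $[1,\infty)$, it follows from positivity and continuity of the density.

(b) For each $a$,
$$
\exp\Big(-\int_0^R(\Delta_a-\min\Delta_a)\,dt\Big)=R\int_{y>-\min\Delta_a}\exp\Big(-\int_0^R(y+\Delta_a)\,dt\Big)\,dy .
$$
Therefore
$$
\mathbb Ee^{-\Psi}=R^m\int_{(0,\infty)^m}(\mathsf S_R1)(y)\,dy,
$$
where $\mathsf S$ is the Feynman–Kac semigroup of the gaps $(y_a+\Delta_a)_a$, with potential $\sum_ay_a$, killed when a gap vanishes. This semigroup is symmetric on $L^2((0,\infty)^m)$. Also $\mathsf S_11\le Ce^{-\sum_ay_a}$, which is square-integrable. Hence
$$
\int\mathsf S_R1=\int(\mathsf S_11)\,\mathsf S_{R-2}(\mathsf S_11)\le C'e^{-(R-2)\mu},
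$$
where $\mu$ is the bottom of the spectrum of the associated quadratic form.

Write $y_a=z_a-z_{a-1}$. For a smooth, compactly supported function $\psi$ of the gaps, the form is
$$
\int\Big(\frac12\sum_{a=0}^m(\partial_{z_a}\psi)^2+(z_m-z_0)\,\psi^2\Big)\,dy .
$$
Drop the terms $a=0$ and $a=m$, and fix $b=z_m-z_0$. The remaining $m-1$ coordinates are ordered in an interval of length $b$. By the eigenvalue computation in (a), the form on this slice is at least $(\mu_{m-1}(b)+b)\int\psi^2$. Integrating over $b$ gives $\mu\ge\min_{b>0}\{\mu_{m-1}(b)+b\}$. ∎
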